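# Approximate Kuhn–Tucker conditions at every nonflat feasible cluster point of a robust SQP method

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its penalty parameter is unbounded, the convergence theorem for the robust sequential quadratic programming method of Burke and Han describes only a subsequence of the iterates. At feasible limits of that subsequence it asserts only that a constraint qualification fails. We show by a polynomial example that other cluster points can be nonstationary, and we modify the method. For continuously differentiable data, with the objective bounded below on the iterates, every cluster point of the modified method is an infeasible stationary point of the constraint violation, a complementary approximate Kuhn–Tucker point, or a flat point. Flat points are feasible points at which the constraints fail a Łojasiewicz-type inequality for every exponent. Analytic and semialgebraic constraints have none. A feasible cluster point near which the constraints have Lipschitz derivatives and satisfy an error bound is a Kuhn–Tucker point. A smooth example shows that the flat alternative does occur for this method.

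*Key words:* Sequential quadratic programming, exact penalty function, sequential optimality conditions, degenerate constraints.

## 1. Introduction

We consider the nonlinear program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x)\le 0,\ h(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^{m_1}$ and $h:\mathbb R^n\to\mathbb R^{m_2}$ are continuously differentiable. The problem may be infeasible. Sequential quadratic programming (SQP) methods obtain their search directions from the subproblem

$$\min_d\ \nabla f(x)^Td+\tfrac12d^THd\quad\text{subject to}\quad g(x)+g'(x)d\le0,\ \ h(x)+h'(x)d=0. \tag{1.2}$$

Burke and Han [7] relaxed (1.2) so that it is always consistent. Their Theorem 6.1 and its corollaries show that a bounded sequence of iterates has *some* cluster point that is a Kuhn–Tucker point, an infeasible stationary point of the constraint violation, or a Fritz John point. The last term means a feasible point at which the Mangasarian–Fromovitz constraint qualification (MFCQ) fails.

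This result has two limitations. First, if the penalty parameter is unbounded, it covers only the iterations at which that parameter increases. Section 5 of [7] sets the goal of treating every cluster point, and Example 8.1 below shows that the algorithm of [7] does not meet it. Second, the Fritz John alternative says nothing about $f$. If an equation is repeated, or a complementarity constraint is present, every feasible point is a Fritz John point.

Subsequence alternatives persist in later analyses, including those of Burke, Curtis and Wang [6], Facchinei et al. [9], and Oztoprak and Byrd [15]. Gill, Kungurtsev and Robinson [12] obtain approximate Kuhn–Tucker conditions along a subsequence. Stronger conclusions are known under further restrictions. Polak, Trahan and Mayne [16] obtain Fritz John conditions at all cluster points for inequality constraints. Shen et al. [18] use the subproblem of [7] and obtain Kuhn–Tucker conditions at feasible limit points that satisfy the relaxed constant positive linear dependence qualification. Bolte and Pauwels [5] prove convergence of the iterates for semialgebraic data under a qualification of Mangasarian–Fromovitz type. Restoration methods [3, 10, 14] rely on being able to reduce the infeasibility by a short step whenever this is requested.

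The conclusion closest to ours is due to Andreani, Martínez and Svaiter [2]. They introduced the complementary approximate Kuhn–Tucker (CAKKT) condition and established it for an augmented Lagrangian method, under a Łojasiewicz-type inequality for the infeasibility. Their result concerns outer iterates, which are by construction approximate stationary points of nonlinear subproblems. It does not cover the inner iterates.

We address both limitations within a line search SQP method. Assume that $f$ is bounded below on the iterates. We prove that every cluster point is stationary for the constraint violation, and that every feasible cluster point satisfies CAKKT unless it is flat (Definition 3.1). No point is flat if the constraints are analytic or semialgebraic near it, or satisfy an error bound there. An error bound and Lipschitz constraint derivatives give the exact Kuhn–Tucker conditions. These hypotheses concern only the cluster point in question. Elsewhere the constraints may be arbitrarily degenerate, and the iterates, multipliers and penalty parameters may be unbounded. For bounded iterates, the conclusions extend to all points at which the method evaluates the problem functions.

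The main device is a list of past iterates. When the penalty parameter increases, the method tries to move promising entries toward feasibility, and may restart from one of them. Returning to an earlier iterate is familiar from the watchdog technique [8]. The restoration step is related to those in [10], and the function that ranks the entries is a non-Lipschitz penalty in the spirit of Warga [20].

Sections 2 and 3 describe the two kinds of step, and Section 4 states the algorithm. Section 5 gives conditions that exclude flatness and prevent penalty increases. The main theorem is proved in Section 6. Section 7 comments on computation, and Section 8 contains three examples.

We use the following notation.

- $c:=(g,h)$, $K:=\mathbb R^{m_1}_-\times\{0\}$, $K^0:=\mathbb R^{m_1}_+\times\mathbb R^{m_2}$, and $F:=\{x:c(x)\in K\}$.
- $|\cdot|$ is the Euclidean norm, and $B$ is its closed unit ball in $\mathbb R^n$.
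- $\|\cdot\|$ is any norm on $\mathbb R^{m_1+m_2}$, $\|\cdot\|_0$ is its dual, and $U:=\{u\in K^0:\|u\|_0\le1\}$. Thus $\operatorname{dist}(z\mid K)=\max_{u\in U}u^Tz$.
- $\phi(x):=\operatorname{dist}(c(x)\mid K)$, $\ \ell(x,d):=\operatorname{dist}(c(x)+c'(x)d\mid K)$, and $P_\alpha:=f+\alpha\phi$.
- $x$ is *stationary for* $\phi$ if $\ell(x,d)\ge\phi(x)$ for all $d$. This is equivalent to $0\in\partial\phi(x)$ [7, Lemma 2.1].
- $\bar x\in F$ is a *CAKKT point* [2] if there are $x^j\to\bar x$ and $w^j\in K^0$ such that
$$\nabla f(x^j)+c'(x^j)^Tw^j\to0\quad\text{and}\quad w^j_ic_i(x^j)\to0\ \text{ for all }i.$$
It is an *AKKT point* [1] if the second requirement is weakened to $w_i^j\to0$ whenever $c_i(\bar x)<0$.

## 2. The penalized SQP subproblems

Fix $0<a\le b$, and let $\mathcal H$ be the set of symmetric matrices with eigenvalues in $[a,b]$. For $H\in\mathcal H$ and $\alpha\ge1$ consider

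$$Q(x,H,\alpha):\qquad\min_d\ \alpha^{-1}\nabla f(x)^Td+\tfrac12d^THd+\ell(x,d).$$

This is Fletcher's penalized subproblem [11], with the scaling used by Auslender [4]. It is strongly convex and has a unique solution $d$. We write

$$\delta:=\phi(x)-\ell(x,d)-\alpha^{-1}\nabla f(x)^Td.$$

**Lemma 2.1.** *Let $d$ solve $Q(x,H,\alpha)$.*

(1) *We have $a|d|^2\le d^THd\le\delta\le\phi(x)+|\nabla f(x)||d|$. In particular, $d$ is bounded when $x$ is, uniformly in $H$ and $\alpha$.*

(2) *For every $p\in\mathbb R^n$,*
$$\delta\ge\phi(x)-\ell(x,p)-\alpha^{-1}\nabla f(x)^Tp-\tfrac b2|p|^2.$$

(3) *Let $z$ be a point of $K$ nearest to $c(x)$. There is a multiplier $w\in\alpha U$ with*
$$|\nabla f(x)+c'(x)^Tw|\le b\sqrt{\alpha^2\delta/a},\qquad\sum_i|w_iz_i|\le\alpha\delta,\qquad\sum_i|w_ic_i(x)|\le\alpha\delta+C_0\alpha\phi(x),$$
*where $C_0$ depends only on the norm.*

**Proof.** By the optimality of $d$, there is $u\in U$ with

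$$u^T(c(x)+c'(x)d)=\ell(x,d),\qquad\alpha^{-1}\nabla f(x)+c'(x)^Tu=-Hd.$$

Taking the inner product of the second equation with $d$ gives

$$\delta=d^THd+[\phi(x)-u^Tc(x)].$$

The bracket is nonnegative. This gives the lower bounds in (1), and the upper bound follows from the definition of $\delta$. Comparing the objective values at $d$ and $p$ gives (2).

Set $w:=\alpha u$. The first estimate in (3) follows from $|Hd|\le b|d|$ and (1). Since $u_iz_i\le0$ for all $i$,

$$\sum_i|u_iz_i|=u^T(c(x)-z)-u^Tc(x)\le\phi(x)-u^Tc(x)\le\delta.$$

The last estimate follows because $U$ is bounded and $\|c(x)-z\|=\phi(x)$. □

The function $\ell(x,\cdot)$ is convex, and $c'$ and $\nabla f$ are uniformly continuous on bounded sets. Hence, as $t\downarrow0$,

$$\phi(x+tp)\le\phi(x)-t[\phi(x)-\ell(x,p)]+o(t), \tag{2.1}$$

$$\alpha^{-1}[P_\alpha(x+td)-P_\alpha(x)]\le-t\delta+o(t). \tag{2.2}$$

The remainders are uniform for $x$ and $p$ in bounded sets, $H\in\mathcal H$ and $\alpha\ge1$.

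## 3. Restoring stored iterates

An increase of $\alpha$ can cancel the decrease in the merit function achieved so far. To retain that progress we use a second merit function, which has no parameter. Put

$$\Psi(t):=\frac1{\log(e+1/t)}\quad(t>0),\qquad\Psi(0):=0,\qquad W(x):=f(x)+\Psi(\phi(x)).$$

The function $\Psi$ is continuous, increasing and bounded by $1$. As $t\downarrow0$,

$$\Psi(t)/t\to\infty,\qquad t^{1-\gamma}\Psi'(t)\to\infty\quad\text{for every }\gamma>0. \tag{3.1}$$

A *restoration step* at a point $y\notin F$ has three parts.

(i) Find the vector $p$ of least Euclidean norm with $\ell(y,p)\le\frac12\phi(y)$. The step *fails* if there is none, or if $|p|>\Psi(\phi(y))$.

(ii) Let $t$ be the largest of $1,\frac12,\frac14,\dots$ with $\phi(y+tp)\le(1-t/4)\phi(y)$, and set $y^+:=y+tp$. Such a $t$ exists by (2.1).

(iii) The step *succeeds* if

$$\max\{|y^+-y|,\ f(y^+)-f(y)\}\le\Psi(\phi(y))-\Psi(\phi(y^+)), \tag{3.2}$$

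and it fails otherwise.

**Lemma 3.1.** *Let $y_0,y_1,\dots$ be generated by successful restoration steps. Then $W(y_j)$ and $\phi(y_j)$ are nonincreasing, and $\sum_j|y_{j+1}-y_j|\le\Psi(\phi(y_0))$. If the sequence is infinite, it converges to a feasible point.*

**Proof.** The first assertions follow from (ii) and (3.2), and they imply that an infinite sequence converges. Suppose that $\phi(y_j)$ is bounded away from zero. The points $y_j$ and the directions are bounded, so (2.1) shows that the step lengths in (ii) are bounded away from zero. Then $\phi(y_j)$ decreases geometrically, a contradiction. □

**Definition 3.1.** A point $\bar x\in F$ is *nonflat* if there are $\gamma\in(0,1]$ and $r>0$ such that

$$\min\{\ell(x,p):|p|\le\phi(x)^\gamma\}\le\tfrac12\phi(x)\quad\text{for all }x\in\bar x+rB. \tag{3.3}$$

The other feasible points are *flat*.

Every feasible point sufficiently close to a nonflat point is nonflat. For a single equation with $\phi=|h|$, condition (3.3) says that $|\nabla h(x)|\ge\frac12|h(x)|^{1-\gamma}$ wherever $h(x)\ne0$. In that case flatness means that the Łojasiewicz gradient inequality fails for every exponent less than one.

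**Lemma 3.2.** *A nonflat point $\bar x$ has a neighborhood $N$ such that the restoration step at any $y\in N\setminus F$ succeeds and produces a point of $N$.*

**Proof.** Take $\gamma$ and $r$ from (3.3), and let $L\ge1$ be a Lipschitz constant of $f$ on $\bar x+(r+1)B$. By (3.1), we may decrease $r$ so that

$$\Psi'(s)\ge4Ls^{\gamma-1}\quad\text{and}\quad\Psi(s)\ge s^\gamma\qquad\text{for }0<s\le\max_{\bar x+rB}\phi.$$

Let $N:=\{y:|y-\bar x|+\Psi(\phi(y))<r\}$ and $y\in N\setminus F$. Part (i) yields a vector $p$ with $|p|\le\phi(y)^\gamma\le\Psi(\phi(y))$. Since $\gamma\le1$, we have $\Psi'\ge4L\phi(y)^{\gamma-1}$ on $(0,\phi(y)]$. Therefore

$$\Psi(\phi(y))-\Psi(\phi(y^+))\ge\tfrac t4\phi(y)\cdot4L\phi(y)^{\gamma-1}\ge L|y^+-y|.$$

This proves (3.2), which in turn gives $y^+\in N$. □

## 4. The algorithm

*Initialization.* Choose $x_0\in\mathbb R^n$, $\alpha_0\ge1$ and $\mu\in(0,1)$. Let $A$ be an empty list.

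*Iteration $k$* consists of step (1), followed by either step (2) or step (3).

(1) Choose $H_k\in\mathcal H$, and compute $d_k$ and $\delta_k$ from $Q(x_k,H_k,\alpha_k)$. If $\delta_k=\phi(x_k)=0$, stop. Otherwise append $x_k$ to $A$ as a new entry.

(2) If $\alpha_k^2\delta_k\ge\phi(x_k)$, set $\alpha_{k+1}:=\alpha_k$ and $x_{k+1}:=x_k+\lambda_kd_k$. Here $\lambda_k$ is the largest of $1,\frac12,\frac14,\dots$ with

$$P_{\alpha_k}(x_k+\lambda_kd_k)\le P_{\alpha_k}(x_k)-\mu\lambda_k\alpha_k\delta_k.$$

(3) If $\alpha_k^2\delta_k<\phi(x_k)$, set $\alpha_{k+1}:=2\alpha_k$ and proceed as follows.

- (a) If no entry $y$ of $A$ has $W(y)<P_{\alpha_{k+1}}(x_k)$, set $x_{k+1}:=x_k$ and end the iteration. Otherwise select an entry $y$ with the least value of $W$.
- (b) While $P_{\alpha_{k+1}}(y)>W(y)$, attempt a restoration step at $y$. If it succeeds, overwrite the entry $y$ with $y^+$. If it fails, delete the entry and return to (a).
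- (c) Set $x_{k+1}:=y$, leaving the entry in $A$.

Let $S$ be the set of iterations that use step (3). Write $P_k:=P_{\alpha_k}(x_k)$, and let $w_k$ be the multiplier of Lemma 2.1 at iteration $k$.

**Lemma 4.1.** *Every iteration is finite. If the algorithm stops, it does so at a Kuhn–Tucker point. For $k\in S$,*

$$P_{k+1}\le P_{\alpha_{k+1}}(x_k)\quad\text{and}\quad P_{k+1}\le W(y)\ \text{ for every }y\text{ in }A\text{ at the end of iteration }k. \tag{4.1}$$

**Proof.** The assertion about stopping follows from Lemma 2.1(3). In step (2) we have $\delta_k>0$, so the line search is finite by (2.2).

The loop in (b) continues only while $\alpha_{k+1}\phi(y)>\Psi(\phi(y))$. It is finite by Lemma 3.1 and (3.1). Each return to (a) shortens $A$, so step (3) is finite.

If the iteration ends in (a), then (4.1) is immediate. If it ends in (c), then $P_{k+1}\le W(y)$ for the selected entry. When selected, this entry had the least value of $W$, and that value was below $P_{\alpha_{k+1}}(x_k)$. Restoration has not increased it. □

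## 5. Flat points and the growth of the penalty parameter

We say that the *error bound* holds at $\bar x\in F$ if there is $\kappa>0$ with $\operatorname{dist}(x\mid F)\le\kappa\phi(x)$ for all $x$ near $\bar x$. The MFCQ implies the error bound [17]. The converse fails, for instance, when a linear equation is repeated.

**Proposition 5.1.** *Suppose that the error bound holds at $\bar x\in F$.*

(1) *The point $\bar x$ is nonflat.*

(2) *We have $\alpha^2\delta\ge\phi(x)$ for all $x$ near $\bar x$, all large $\alpha$ and all $H\in\mathcal H$.*

(3) *If $c'$ is Lipschitz near $\bar x$ and $\bar x$ is not a Kuhn–Tucker point, there is $\varepsilon>0$ such that $\alpha^2\delta\ge\varepsilon$ for all $x$ near $\bar x$, all large $\alpha$ and all $H\in\mathcal H$.*

**Proof.** Let $x+p$ be a feasible point nearest to $x$. For $x$ near $\bar x$ we have $|p|\le\kappa\phi(x)\le\phi(x)^{1/2}$ and

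$$\ell(x,p)\le\|c(x)+c'(x)p-c(x+p)\|\le\tfrac12\phi(x).$$

This proves (1). Lemma 2.1(2) now gives

$$\delta\ge\phi(x)\left[\tfrac12-\alpha^{-1}\kappa|\nabla f(x)|-\tfrac b2\kappa^2\phi(x)\right],$$

which proves (2).

For (3), Farkas' lemma provides a direction $v$ in the linearized feasible cone at $\bar x$ with $\nabla f(\bar x)^Tv<0$. After shortening $v$, we have $\ell(\bar x,v)=0$ and $\nabla f(\bar x)^Tv=-2\eta$ with $\eta>0$. This time let $x+p$ be a feasible point nearest to $x+tv$. By (2.1) and the continuity of $\ell$,

$$|p-tv|\le\kappa\phi(x+tv)\le\kappa\phi(x)+t\,o(1)\qquad\text{as }x\to\bar x,\ t\downarrow0.$$

Since $c(x+p)\in K$ and $c'$ is Lipschitz, $\ell(x,p)=O(|p|^2)$. Hence there is $C>0$ such that, for $x$ near $\bar x$ and small $t>0$,

$$\nabla f(x)^Tp\le-\eta t+C\phi(x),\qquad\ell(x,p)+\tfrac b2|p|^2\le C(t^2+\phi(x)^2).$$

Lemma 2.1(2) yields

$$\delta\ge\phi(x)[1-C/\alpha-C\phi(x)]+\eta t/\alpha-Ct^2.$$

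The bracket is nonnegative for $x$ near $\bar x$ and large $\alpha$. Taking $t=\eta/(2C\alpha)$ gives $\alpha^2\delta\ge\eta^2/(4C)$. □

The next result needs no constraint qualification. It uses the following facts from [19]. The globally subanalytic sets form an o-minimal structure that contains the compact subanalytic sets. In this structure derivatives of definable functions are definable, and definable families of nonempty sets have definable selections. A bounded definable function of $t>0$ agrees, for small $t$, with a convergent power series in $t^{1/q}$ for some integer $q\ge1$. The proof adapts the usual curve argument for gradient inequalities [13].

**Proposition 5.2.** *Let $\bar x\in F$, and suppose that the restriction of $c$ to a closed ball about $\bar x$ has a subanalytic graph. Then $\bar x$ is nonflat. In particular, this holds if $c$ is real analytic or semialgebraic near $\bar x$.*

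**Proof.** Let $X$ be a smaller closed ball about $\bar x$, and put $\phi_1:=\sum_i\max\{g_i,0\}+\sum_j|h_j|$. Choose $M\ge1$ such that $\phi_1/M\le\phi\le M\phi_1$ and $|u|\le M$ on $U$. For $t>0$ define the compact set

$$Z_t:=\{(x,u)\in X\times K^0:\ |u|\le M,\ \phi_1(x)=t,\ u^Tc(x)\ge t/(2M)\}.$$

We claim that, for some $\theta\in(0,1)$ and all small $t$,

$$|c'(x)^Tu|\ge(Mt)^\theta\quad\text{on }Z_t. \tag{5.1}$$

By o-minimality, $Z_t$ is either empty for all small $t$ or nonempty for all small $t$. Only the second case needs proof. Select definably a minimizer $(x(t),u(t))$ of $|c'(x)^Tu|$ on $Z_t$. The curves $x(t)$ and $y(t):=c(x(t))$ are power series in some $t^{1/q}$, so $|\dot x(t)|=O(t^{1/q-1})$.

Consider a component $y_i$. If $y_i=O(t)$, then $\dot y_i-y_i/t\to0$. Otherwise, because $\phi_1(x(t))=t$, the index $i$ belongs to an inequality, and the leading term of $y_i$ is $-\beta t^s$ with $\beta>0$ and $0\le s<1$. In this case $u_i\ge0$ and

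$$\dot y_i-y_i/t=\beta(1-s)t^{s-1}(1+o(1))>0.$$

Multiplying by $u_i$ and summing over $i$, we obtain

$$|c'(x)^Tu|\,|\dot x|\ge u^T\dot y\ge u^Ty/t-o(1)\ge1/(2M)-o(1).$$

Thus (5.1) holds for any $\theta\in(1-1/q,1)$.

Now let $x\notin F$ be near $\bar x$. By (5.1), every $u\in U$ with $u^Tc(x)\ge\frac12\phi(x)$ satisfies $|c'(x)^Tu|\ge\phi(x)^\theta$. Since $u^Tc(x)\le\phi(x)$ on $U$, the minimax theorem gives

$$\min_{|p|\le\phi(x)^{1-\theta}}\ell(x,p)=\max_{u\in U}\left[u^Tc(x)-\phi(x)^{1-\theta}|c'(x)^Tu|\right]\le\tfrac12\phi(x).$$

At feasible points (3.3) is trivial. □

## 6. Convergence

**Theorem 6.1.** *Let $f$, $g$ and $h$ be continuously differentiable. Let $\{x_k\}$ be an infinite sequence generated by the algorithm of Section 4, with $\inf_kf(x_k)>-\infty$. Let $\bar x$ be any cluster point of $\{x_k\}$.*

(1) *The point $\bar x$ is stationary for $\phi$.*

(2) *If $\sup_k\alpha_k<\infty$, then $\bar x$ is a Kuhn–Tucker point of* (1.1).

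(3) *If $\alpha_k\to\infty$ and $\bar x$ is feasible and nonflat, then $f(\bar x)=\limsup_kP_k$. Moreover, along some subsequence,*

$$x_k\to\bar x,\qquad\alpha_k^2\delta_k\to0,\qquad\alpha_k\phi(x_k)\to0. \tag{6.1}$$

*In particular, $\bar x$ is a CAKKT point, with the multipliers $w_k$.*

**Remark.** The lower bound on $f$ can always be arranged by applying the algorithm to $e^f$. This changes neither the Kuhn–Tucker points nor the CAKKT points.

**Proof.** We first show that

$$\delta_k\to0\ \text{ and }\ d_k\to0\quad\text{along every bounded subsequence of }\{x_k\}. \tag{6.2}$$

Let $f_*:=\inf_kf(x_k)$ and $V_k:=\phi(x_k)+(f(x_k)-f_*)/\alpha_k\ge0$. For $k\notin S$ we have $V_{k+1}\le V_k-\mu\lambda_k\delta_k$. For $k\in S$, the first inequality in (4.1) gives

$$V_{k+1}\le\phi(x_k)+(f(x_k)-f_*)/\alpha_{k+1}\le V_k.$$

Hence $\sum_{k\notin S}\lambda_k\delta_k<\infty$.

Suppose that $\delta_k\ge\varepsilon>0$ along a bounded subsequence. Only finitely many of its indices lie in $S$, since each such index satisfies $\alpha_k^2\varepsilon<\phi(x_k)$ and doubles $\alpha_k$. For the remaining indices, (2.2) bounds $\lambda_k$ away from zero, contradicting summability. Together with Lemma 2.1(1), this proves (6.2).

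*Parts (1) and (2).* Consider a subsequence converging to $\bar x$. If $\{\alpha_k\}$ is bounded, then $S$ is finite, and $\phi(x_k)\le\alpha_k^2\delta_k\to0$ along the subsequence. The multipliers $w_k$ are bounded, so Lemma 2.1(3) gives the Kuhn–Tucker conditions in the limit. Being feasible, $\bar x$ is also stationary for $\phi$.

If $\alpha_k\to\infty$, Lemma 2.1(2) and (6.2) give $\phi(\bar x)\le\ell(\bar x,p)+\frac b2|p|^2$ for all $p$. Replace $p$ by $tp$, use convexity, and let $t\downarrow0$. The result is $\phi(\bar x)\le\ell(\bar x,p)$.

*Part (3).* Now $S$ is infinite. Put $P^*:=\limsup_kP_k$. We claim that

$$f(\hat x)=P^*\quad\text{for every feasible nonflat cluster point }\hat x. \tag{6.3}$$

Let $N$ be the neighborhood of $\hat x$ from Lemma 3.2, and let $x_i\in N$. The entry created at iteration $i$ stays in $N$, so it is never deleted. Its value of $W$ never exceeds $W(x_i)$. By (4.1), $P_{k+1}\le W(x_i)$ for every $k\in S$ with $k\ge i$. The other iterations decrease $P_k$, and so $P^*\le W(x_i)$. Letting $x_i$ tend to $\hat x$ gives $P^*\le f(\hat x)$. The reverse inequality follows from $P_k\ge f(x_k)$, and (6.3) is proved.

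By (6.3), $\alpha_k\phi(x_k)=P_k-f(x_k)$ tends to zero along every subsequence converging to $\bar x$. If (6.1) holds along no subsequence, there are therefore $\varepsilon,r>0$ and $k_0$ such that

$$\alpha_k^2\delta_k\ge\varepsilon^2\quad\text{whenever }k\ge k_0\text{ and }x_k\in\bar x+rB.$$

Decrease $r$ so that $\phi\le\varepsilon^2$ on $\bar x+rB$ and every feasible point of this ball is nonflat. Each iteration $k\ge k_0$ that starts in the ball then uses step (2). By Lemma 2.1(1), it satisfies

$$P_k-P_{k+1}\ge\mu\lambda_k\big(\alpha_k\sqrt{\delta_k}\big)\sqrt{\delta_k}\ge\mu\varepsilon\sqrt a\,|x_{k+1}-x_k|. \tag{6.4}$$

Take indices $k_j\ge k_0$ with $k_j\to\infty$, $x_{k_j}\in\bar x+rB$ and $x_{k_j}\to\bar x$. Since $S$ is infinite, there is a first index $l_j>k_j$ with $x_{l_j}\notin\bar x+rB$. By (6.2), $d_{l_j-1}\to0$. Passing to a subsequence, we may therefore assume that $x_{l_j}\to\hat x$ with $|\hat x-\bar x|=r$. Summing (6.4) from $k_j$ to $l_j-1$ gives

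$$\limsup_jP_{l_j}\le P^*-\mu\varepsilon\sqrt a\,r.$$

It follows that $\alpha_{l_j}\phi(x_{l_j})$ is bounded, so $\hat x$ is feasible, and that $f(\hat x)<P^*$. By the choice of $r$, the point $\hat x$ is nonflat. This contradicts (6.3) and proves (6.1). The CAKKT property follows from (6.1) and Lemma 2.1(3). □

**Corollary 6.1.** *Under the hypotheses of Theorem 6.1, every cluster point is an infeasible stationary point of $\phi$, a CAKKT point, or a flat point. Moreover, let $\bar x$ be any feasible cluster point.*

(1) *If $c$ is real analytic or semialgebraic near $\bar x$, or the error bound holds at $\bar x$, then $\bar x$ is a CAKKT point.*

(2) *If the error bound holds at $\bar x$ and $c'$ is Lipschitz near $\bar x$, then $\bar x$ is a Kuhn–Tucker point.*

(3) *If the MFCQ holds at $\bar x$, then $\bar x$ is a Kuhn–Tucker point.*

**Proof.** Kuhn–Tucker points are CAKKT points. The first assertion and (1) therefore follow from the theorem and Propositions 5.1(1) and 5.2. For (2) we may assume that $\alpha_k\to\infty$. If $\bar x$ were not a Kuhn–Tucker point, Proposition 5.1(3) would contradict (6.1).

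In case (3) the error bound holds, so $\bar x$ is a CAKKT point. The associated multipliers are bounded, since otherwise a limit of normalized multipliers would contradict the MFCQ. Any cluster point of them is a Kuhn–Tucker multiplier. □

Part (3), together with Theorem 6.1(1), is the property sought in [7]. Parts (1) and (2) remain informative when every feasible point is a Fritz John point. The next result holds whether or not flat points are present.

**Corollary 6.2.** *Under the hypotheses of Theorem 6.1, if $S$ is infinite, every feasible cluster point of $\{x_k\}_{k\in S}$ is an AKKT point at which the error bound fails. If $\{x_k\}$ is bounded, then:*

(1) *some cluster point is an AKKT point or an infeasible stationary point of $\phi$;*

(2) *if all cluster points are feasible and satisfy the error bound, step* (3) *is used only finitely often.*

**Proof.** Along a subsequence of $S$ with a feasible limit, $\alpha_k^2\delta_k<\phi(x_k)\to0$. The first two estimates in Lemma 2.1(3) give the AKKT property, and Proposition 5.1(2) excludes the error bound. The remaining statements follow from this and Theorem 6.1(1) and (2). □

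Finally, we check that the restoration steps do not accumulate anywhere else. A *trial point* is a point tested in the line search of step (2) or in part (ii) of a restoration step. All evaluations take place at $x_0$ or at trial points.

**Corollary 6.3.** *If $\{x_k\}$ is infinite and bounded, every cluster point of the sequence of trial points is a cluster point of $\{x_k\}$.*

**Proof.** By (6.2), $d_k\to0$, which settles the trial points of step (2). Let $z_j\to\bar z$ be trial points from distinct restoration steps, attempted at points $y_j$. Then $|z_j-y_j|\le\Psi(\phi(y_j))$. After passing to a subsequence, either all the $y_j$ belong to one entry of $A$, or they belong to distinct entries.

In the first case the entry is never deleted. By Lemma 3.1 its positions converge to a feasible point, which must be $\bar z$. The entry is selected in infinitely many iterations, and each of them ends with $x_{k+1}$ equal to its current position. Hence $\bar z$ is a cluster point of $\{x_k\}$.

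In the second case let the entries have been created at iterations $i_j\to\infty$. We may assume that $x_{i_j}\to\bar x$. If $\bar x$ were infeasible, its stationarity would give $\min_{|p|\le1}\ell(x_{i_j},p)>\frac12\phi(x_{i_j})$ for large $j$. The first restoration step on such an entry would fail in part (i), before producing a trial point. Thus $\bar x$ is feasible, and $|z_j-x_{i_j}|\le2\Psi(\phi(x_{i_j}))\to0$. □

## 7. Computation with polyhedral norms

If $\|\cdot\|$ is polyhedral, both subproblems are convex quadratic programs. For the $l_\infty$ norm, for example, $\ell(x,d)\le\zeta$ is equivalent to

$$\zeta\ge0,\qquad g_i(x)+\nabla g_i(x)^Td\le\zeta,\qquad-\zeta\le h_j(x)+\nabla h_j(x)^Td\le\zeta\quad\text{for all }i,j.$$

To solve $Q(x,H,\alpha)$, one minimizes $\alpha^{-1}\nabla f(x)^Td+\frac12d^THd+\zeta$ under these constraints. To find the restoration direction, one fixes $\zeta=\frac12\phi(x)$ and minimizes $|d|^2$.

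Suppose that (1.2), with $\alpha H$ in place of $H$, has a solution with a multiplier of dual norm at most $\alpha$. This solution satisfies the optimality conditions in the proof of Lemma 2.1, so $Q(x,H,\alpha)$ returns the classical SQP direction.

The list $A$ grows by at most one point per iteration and is consulted only when the penalty parameter increases. We make no claim about rates of convergence or numerical efficiency.

## 8. Three examples

The first example shows that the algorithm of [7] has to be modified.

**Example 8.1.** In the variables $(s,t)\in\mathbb R^2$, let

$$f=\tfrac12s^2,\qquad h=t+t^2,\qquad g=2s^3-3s^2-(1+s)h^2.$$

Run the algorithm of [7, Section 4] from $(0,\frac15)$ with Euclidean norms. In the notation of that paper, take $H_i=I$, $\sigma_i=2$, $\beta_i=3$, $\mu_1=\frac14$ and $\gamma_1=1$.

Suppose that $s\in\{0,1\}$ and $0<t\le\frac15$. Then $g<0$ and $\phi=h\le\frac14$. The linearized equation gives $d_t=-h/(1+2t)$, so a unit step leads to

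$$t^+=t^2/(1+2t)\in(0,t),\qquad h^+=d_t^2\le h/4.$$

With this $d_t$, the linearized inequality is

$$h^2(1-d_s)\le0\quad\text{if }s=0,\qquad\qquad-1+h^2(2-d_s)\le0\quad\text{if }s=1.$$

Hence (1.2) has the solution $d_s=1$ if $s=0$, and $d_s=-1$ if $s=1$. Since $|d|<2$, the subproblem of [7] has zero residual and returns this same direction, with $\Delta=-h$.

Let $\alpha$ be the updated penalty parameter. If $s=0$, the update ensures that $\alpha h\ge|d|^2\ge1$. The unit step changes $P_\alpha$ by at most $\frac12-\frac34\alpha h\le-\frac14\alpha h$. If $s=1$, the change is at most $-\frac12-\frac34\alpha h\le\frac14(-1-\alpha h)$. In both cases the unit step is accepted.

Thus $s$ alternates between $0$ and $1$ while $t\downarrow0$, and $(1,0)$ is a cluster point. There $g=-1$, $h=0$, $\nabla h=(0,1)$ and $\nabla f=(1,0)$. This point is feasible and satisfies the MFCQ, but it is not a Kuhn–Tucker point. □

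The other two examples concern the algorithm of Section 4 and use the freedom in the choice of $H_k$. They share the following setting. Take cylindrical coordinates $(r,\theta,z)$ in $\mathbb R^3$. Let $f=\cos\theta$, and let there be one inequality $g(\theta,z)\le0$, with $\phi=\max\{g,0\}$. Both functions are cut off smoothly in the region $r<\frac12$. Take $a=\frac23$, $b=2$ and $\mu=\frac12$. We choose $\alpha_0\ge100$ large and $g$ small in the $C^2$ norm, with $|g|,|g_\theta|\le\frac1{100}$.

At a point with $r=1$ and $g_z=0$, both gradients are multiples of the unit angular vector $\tau$. Let $\rho$ minimize

$$-\rho\sin\theta/\alpha+\tfrac12\rho^2+\max\{g+g_\theta\rho,0\}.$$

Then $\rho=\sin\theta/\alpha-ug_\theta$ for some $u\in[0,1]$, so $|\rho|\le\frac1{50}$. For $\nu\perp\tau$ with $|\nu|\le\frac12$, the matrix $H=(I+\nu\tau^T+\tau\nu^T)^{-1}$ belongs to $\mathcal H$. The solution of $Q(x,H,\alpha)$ is $d=\rho(\tau+\nu)$, because $Hd=\rho\tau$. Also $\delta\ge\rho^2$.

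We can choose $\nu$ so that $x+d$ has radius $1$, angle $\theta+\arcsin\rho$, and any prescribed height within $|\rho|/4$ of $z$. The second derivatives of $f/\alpha$ and $g$ are small, so Taylor's theorem shows that step (2) accepts the unit step. We follow $\theta$ as a real variable. Each such step changes it by less than $\frac1{40}$. Finally,

$$\sin\theta\ge\tfrac12\ \text{ and }\ \alpha g_\theta\le\tfrac14\quad\Longrightarrow\quad\rho\ge\tfrac1{4\alpha}\ \text{ and }\ \alpha^2\delta\ge\tfrac1{16}>\phi. \tag{8.1}$$

In this situation step (2) is taken, and $\theta$ advances by at least $1/(4\alpha)$.

**Example 8.2 (the flat alternative occurs).** Let $\omega$ be smooth and $2\pi$-periodic, with $0\le\omega\le\frac14$, vanishing exactly on $[\frac\pi3,\frac{2\pi}3]$ modulo $2\pi$. Put $\Lambda(\theta):=2+\int_0^\theta\omega$ and $L:=\int_0^{2\pi}\omega$. Let $\chi$ be a smooth bump, equal to $1$ near $0$ and supported in $(-L/2,L/2)$. For small $\varepsilon>0$ define

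$$g(\theta,z):=\varepsilon\sum_{j\in\mathbb Z}e^{-\Lambda(\theta+2\pi j)}\chi\big(1/z-\Lambda(\theta+2\pi j)\big)\quad(z>0),$$

and $g:=0$ for $z\le0$. At most one term is nonzero at each point. The derivatives of order $q$ are $O(z^{-2q}e^{-1/z})$ as $z\downarrow0$, so $g$ is smooth.

On the spiral $r=1$, $z=1/\Lambda(\theta)$, $\theta\ge\frac\pi2$, we have $g>0$, $g_z=0$ and $g_\theta=-\omega g$. Every restoration step there fails in part (i). Step (3) can therefore return only the current iterate or an earlier one. Start at $\theta=\frac\pi2$, and choose the matrices so that the iterates stay on the spiral. This is possible because its slope is at most $\frac1{16}$ in absolute value, and (8.1) keeps $\theta_k\ge\frac\pi2$.

Suppose that $\{\theta_k\}$ is bounded. Then all cluster points are infeasible, so $S$ is infinite by Theorem 6.1(2). By (8.1), the sequence $\{x_k\}_{k\in S}$ has a cluster point with $\sin\theta\le\frac12$. There $g>0$ and $g_\theta\ne0$, contrary to Theorem 6.1(1).

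The angles are therefore unbounded, and there is a cluster point with $r=1$, $z=0$ and $|\theta-\frac\pi2|\le\frac1{40}$ modulo $2\pi$. Near this point $g$ depends on $z$ alone, so $\nabla g\perp\nabla f$, while $\nabla f$ stays away from zero. The point is feasible but is not even an AKKT point. By Corollary 6.1 it is flat. □

**Example 8.3 (the list cannot be omitted).** Suppose that step (3) merely doubles $\alpha_k$ and sets $x_{k+1}:=x_k$. Parts (1) and (2) of Theorem 6.1 remain valid, since their proof uses only the first inequality in (4.1).

Let $G_0,G_1\ge0$ be smooth and $2\pi$-periodic, and positive exactly on $(\frac\pi3,\frac{2\pi}3)$ and $(\frac{2\pi}3,\frac{7\pi}3)$, respectively, modulo $2\pi$. Take $G_0$ small, and take $G_1'<0$ on $[\frac{5\pi}6,\frac{7\pi}3)$. Let $\chi_j$ be smooth bumps with disjoint supports, with $\chi_j=1$ near $z_j:=1/(100j)$. Put

$$g(\theta,z):=-G_0(\theta)+G_1(\theta)\sum_{j\ge1}\varepsilon_j\chi_j(z).$$

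Start at $r=1$, $\theta=\frac\pi3$, $z=z_1$. We choose the numbers $\varepsilon_j>0$ inductively. Suppose that the iterates have just entered the arc $[\frac\pi3,\frac{2\pi}3]$ for the $j$th time, with penalty parameter $\alpha$. Choose $\varepsilon_j$ so that $\alpha\varepsilon_j\max|G_1'|\le\frac14$ and the $j$th term has $C^{j+1}$ norm at most $\varepsilon2^{-j}$, where $\varepsilon$ is small and fixed. This term does not affect earlier iterations, and the final sum is smooth. We follow the next turn with the later terms omitted.

- On $[\frac\pi3,\frac{2\pi}3]$ the points are feasible, so $\rho\ge0$ and $\alpha$ is unchanged. The arc contains no Kuhn–Tucker point, so the iterates cross it by Theorem 6.1(2). While they do so, steer the height to $z_j$, and keep it there for the rest of the turn.
- The iterates cross $(\frac{2\pi}3,\frac{5\pi}6]$ by (8.1). They cannot return to it, because $\rho\ge0$ on $[\frac{5\pi}6,\pi]$.
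- They cannot remain in $[\frac{5\pi}6,\frac{13\pi}6]$, where $g>0$ and $g_\theta<0$, by Theorem 6.1(1).
- They cross $[\frac{13\pi}6,\frac{7\pi}3)$ by (8.1), which completes the turn.

The resulting sequence has a cluster point with $r=1$, $z=0$ and $|\theta-\frac\pi2|\le\frac1{40}$ modulo $2\pi$. There $g<0$ and $\nabla f\ne0$. Without the list, the method can thus have a strictly feasible nonstationary cluster point on a $C^\infty$ problem. □
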